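\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymptotically Optimal Error of Bandwidth-Limited Hierarchical Gradient Coding with Random Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical gradient coding places each sub-dataset under $s_e+1$ edge nodes, on $s_w+1$ workers of each. This product placement is optimal for exact recovery against worst-case stragglers. We ask how accurately the gradient can be estimated when nodes straggle at random, and which placement is then best. We consider $L$ layers without feedback, independent stragglers with probability $p_l$ in layer $l$, and i.i.d.\ Gaussian partial gradients. For each fixed redundancy $r$, we determine the exact limit of the minimum normalized mean squared error as the fan-outs grow, provided that the number of bits per gradient coordinate sent by an edge node is unbounded but grows more slowly than the square root of its fan-out. The limit is given by a recursion on finite trees. The converse covers nonlinear codes and every gradient dimension. For large $r$ the limit is $\exp(-(L!\,r\prod_l\ln(1/p_l))^{1/L}+O(\ln r))$, whereas unlimited bandwidth permits exponential decay in $r$. A staircase placement attains this exponent, and product placements need asymptotically $L!$ times as much redundancy for the same error. The leading term of the exponent is also attained when every node sends a single sum of partial gradients.
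\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{G}{radient} coding \cite{tandon} protects distributed learning against slow workers, called \textit{stragglers}, by assigning each part of the data to several workers. In edge systems, the workers report to edge nodes, which aggregate the results before passing them to the master. This saves bandwidth, but an edge node can itself straggle, and then all of its workers are lost.

Tang, Li, Chen and Chen \cite{tang} determined the cost of exact recovery in this architecture. To tolerate any $s_e$ edge stragglers and any $s_w$ stragglers under each edge node, the data must be replicated $(s_e+1)(s_w+1)$ times. With $L$ layers their lower bound becomes $\prod_l(s_l+1)$. Their two-layer code meets the bound with a \textit{product placement}: a sub-dataset has the same number of copies under each edge node that holds it.

The runtime model of \cite{tang} has independent random delays. If each layer works to a deadline, the nodes therefore straggle independently. In a large system with fixed redundancy, some sub-datasets are then lost in nearly every iteration, and the master has to estimate the gradient. What is the smallest error that a given redundancy can buy, and is the product placement still the right one? With a single layer, the error decays exponentially in the redundancy \cite{charles,wang,glasgow}. To our knowledge, the question has not been studied for hierarchies (see Section~\ref{sec:related} and Table~\ref{tab:related}). It presents two difficulties.
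\begin{itemize}
\item First, the error is not determined by which data survive. An edge node must aggregate without knowing which sub-datasets the other edge nodes have lost. Counting lost sub-datasets, which settles the single-layer problem, does not even give the right rate of decay.
\item Second, edge nodes hold overlapping data and may code nonlinearly across very long gradient vectors. A converse must show that the master cannot use such messages to fill the gaps in one aggregate from another.
\end{itemize}

We answer both questions for regular hierarchies of fixed depth without feedback, with independent stragglers and i.i.d.\ Gaussian partial gradients. For codes that form linear combinations of the partial gradients, our error is the usual coefficient error of approximate gradient coding. Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound on the error of every code, linear or not, on every placement (Theorem~\ref{thm:converse}). It is effective when edge nodes with $m$ children send $o(\sqrt m)$ bits, or linear symbols, per gradient coordinate.
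\item We construct a matching code (Theorem~\ref{thm:code}). This gives the exact limit of the optimal error for each fixed redundancy $r$, as fan-outs and bandwidths grow within that range (Theorem~\ref{thm:limit}).
\item We show that this limit is $\exp(-\Lambda(r)+O(\ln r))$, where
\begin{equation}\label{eq:Lambda}
\Lambda(r)=\Big(L!\,r\prod_{l=1}^{L}\ln\frac1{p_l}\Big)^{1/L}
\end{equation}
(Theorem~\ref{thm:exponent}). Product placements lose the factor $L!$, whichever code is run on them (Corollary~\ref{cor:box}). For two layers and small target error, they need asymptotically twice the optimal redundancy.
\item We attain the exponent $(1-o(1))\Lambda(r)$ for large fan-outs with only one vector per link, which is the communication budget of \cite{tang} (Theorem~\ref{thm:single}).
\end{itemize}

\textbf{Roadmap}. Section~\ref{sec:model} gives the model and the lower bound, and Section~\ref{sec:code} gives the matching code. Section~\ref{sec:opt} optimizes the placement. Section~\ref{sec:num} evaluates small cases, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

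\section{System Model and Error Trade-off}\label{sec:model}
In this section, we describe the system, attach a number to each way of replicating one sub-dataset, and bound the error in terms of these numbers.

\textbf{Notation}. We write $[x]=\{1,\dots,x\}$ and denote the integers modulo $x$ by $\mathbb Z_x$. The Frobenius norm is $\|\cdot\|_F$. Constants in $O(\cdot)$ depend only on $L$ and $p_1,\dots,p_L$.

\subsection{System Model}
The system is a rooted tree. The master forms layer $0$, and each node of layer $l-1$ has $n_l$ children, for $l\in[L]$. Layer $l$ has $N_l=n_1\cdots n_l$ nodes. Layers $1,\dots,L-1$ consist of edge nodes, and layer $L$ consists of $W=N_L$ workers. The case $L=2$ is the architecture of \cite{tang} with equally many workers per edge node.

The data are divided into $K$ sub-datasets, where the designer chooses $K$. Their partial gradients $g_1,\dots,g_K\in\mathbb R^d$ are independent standard Gaussian vectors, and the master wants $g=\sum_k g_k$. Each worker holds at most $D$ sub-datasets, and the \textit{redundancy} is
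\begin{equation}
r=WD/K .
\end{equation}
Only workers compute gradients. We say that any other node \textit{holds} $k$ if a worker below it does. Thus a node of layer $l$ holds at most $rK/N_l$ sub-datasets.

Each node of layer $l\ge1$ straggles with probability $p_l\in(0,1)$, independently of the other nodes and of the gradients. Let $\sigma$ record the states of all nodes, $\sigma_{\le l}$ those of layers $1,\dots,l$, and $\sigma_v$ those of the proper descendants of node $v$. We put $\beta_l=\ln(1/p_l)$ and $p_*=\min_l\min\{p_l,1-p_l\}$.

A worker may send any function of its partial gradients. An edge node $v$ sends a function of $\sigma_v$ and of the messages of its non-straggling children. There is no feedback, so $v$ learns nothing about other subtrees. A code with \textit{bandwidths} $B_1,\dots,B_{L-1}$ is of one of two kinds.
\begin{itemize}
\item \textit{Digital}: for each $\sigma_v$, the message of an edge node $v$ in layer $l$ takes at most $2^{B_ld}$ values. The encoders are otherwise arbitrary.
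\item \textit{Linear}: for each $\sigma_v$, this message is a real linear function of $(g_1,\dots,g_K)$ of rank at most $B_ld$.
\end{itemize}
The master knows $\sigma$ and forms any estimate $\hat g$ from the messages that it receives. The error is
\begin{equation}
\Err=\frac{1}{Kd}\,\E\|\hat g-g\|^2 .
\end{equation}
If $\hat g=\sum_kc_k(\sigma)g_k$, then $\Err=\frac1K\sum_k\E(1-c_k)^2$, which is the normalized form of the criterion in \cite{charles,wang,glasgow}. Randomization cannot lower the optimal error, since one can fix the best seed. We therefore consider deterministic codes.

\subsection{Error Trade-off}
A \textit{shape} is a finite rooted tree whose leaves all have depth $L$. The nodes that hold sub-dataset $k$ form a shape $T_k$ with $h_k$ leaves, and $\sum_kh_k\le rK$.

Let the vertices of a shape $T$ straggle as above, and let $A_v$ be the set of non-straggling children of $v$ in $T$. Set $\eps_v=0$ at the leaves. At the other vertices, define
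\begin{equation}\label{eq:rec}
w_v=\frac{1}{1+\sum_{v'\in A_v}(1/\eps_{v'}-1)},\qquad \eps_v=\E\,w_v .
\end{equation}
In layer $L-1$ this is read as $w_v=\mathbf 1\{A_v=\emptyset\}$. Every non-leaf vertex has $0<\eps_v\le1$. Let $\eps(T)$ be the value at the root, and let $\eps(\emptyset)=1$ for a sub-dataset that nobody holds.

For $L=2$, a shape is a list $(\lambda_1,\dots,\lambda_a)$ of the numbers of copies under $a$ different edge nodes, and
\begin{equation}\label{eq:two}
\eps(\lambda_1,\dots,\lambda_a)=\sum_{A\subseteq[a]}
\frac{(1-p_1)^{|A|}\,p_1^{\,a-|A|}}{1+\sum_{i\in A}(p_2^{-\lambda_i}-1)} .
\end{equation}

\begin{theorem}\label{thm:converse}
Let $C=16p_*^{-2L}$. For every placement of redundancy $r$, every digital or linear code with bandwidths $B_1,\dots,B_{L-1}$, and every integer $R\ge1$,
\begin{equation}\label{eq:converse}
\Err\ge\frac1K\sum_{k:\,h_k\le R}\eps(T_k)
-C^R\sum_{l=1}^{L-1}\Big(\frac{rB_l}{\sqrt{n_{l+1}}}\Big)^{1/4}.
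\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The last term of \eqref{eq:converse} does not depend on $K$, $d$ or $n_1$. In particular, long gradient vectors do not weaken the bound.

\textbf{Example 1}: Let $L=2$ and $p_1=p_2=0.01$. There are three shapes with three leaves. The product shapes have $\eps(3)\approx1.0\times10^{-2}$ and $\eps(1,1,1)\approx3.4\times10^{-3}$. The remaining shape has $\eps(2,1)\approx3.0\times10^{-4}$.

Both the converse and the code use the following random variables. For a non-leaf vertex $v$ of a shape, define
\begin{equation}\label{eq:rho}
\rho_v=w_v\Big(1+\sum_{v'\in A_v}\Delta_{v'}\Big),\qquad
\Delta_v=\frac{\rho_v}{\eps_v}-1,
\end{equation}
where $\rho_v=w_v$ in layer $L-1$. They depend only on the states of the proper descendants of $v$ in the shape.

\begin{lemma}\label{lem:rho}
For every non-leaf vertex $v$, we have $\E\rho_v=\E\rho_v^2=\eps_v$. Hence $\E\Delta_v=0$ and $\E\Delta_v^2=1/\eps_v-1$.
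\end{lemma}
\begin{proof}
In layer $L-1$, $\rho_v$ is an indicator with mean $\eps_v$. For a higher vertex, the variables $\Delta_{v'}$ of its children are independent of each other and of $A_v$. By induction, $\E[\rho_v\mid A_v]=w_v$ and
\[
\E[\rho_v^2\mid A_v]=w_v^2\Big(1+\sum_{v'\in A_v}(1/\eps_{v'}-1)\Big)=w_v .
\]
Averaging over $A_v$ completes the induction.
\end{proof}

\section{Coding Scheme Design}\label{sec:code}
In this section, we attain the error $\eps(T)$ for any shape $T$ with $h$ leaves. We assume that each vertex of $T$ in layer $l-1$ has at most $n_l$ children. We then combine the scheme with Theorem~\ref{thm:converse}.

\subsection{Encoding Phase}
Index the nodes of layer $l$ by $\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_l}$, so that the children of $v$ are the nodes $(v,x)$. Number the children of each vertex of $T$ from $0$. This indexes layer $l$ of $T$ by elements of the same group.

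Take $K=W$, and index the sub-datasets in the same way as the workers. Give sub-dataset $k$ to the workers $k+u$, where $u$ ranges over the leaves of $T$. Then each $T_k$ is a translate of $T$, and $r=D=h$.

A node $v$ sends one vector $G_{v,u}$ for each vertex $u$ of $T$ in its layer. This vector estimates the sum of the $g_k$ whose index $k$ begins with $v-u$. A worker sends $G_{v,u}=g_{v-u}$.

\subsection{Decoding Phase}
Let $v$ and $u$ lie in layer $l-1$. For each $x\in\mathbb Z_{n_l}$, the sub-datasets whose indices begin with $(v-u,x)$ form a \textit{piece}. The children of $v$ that hold this piece are the nodes $(v,x+j)$ with $(u,j)\in T$. Let $A$ be the set of those $j$ for which this child does not straggle.

If $l=L$, the piece is a single sub-dataset. Node $v$ sets $F_x$ to its partial gradient if $A\ne\emptyset$, and to zero otherwise. If $l<L$, it uses inverse-variance weights:
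\begin{equation}\label{eq:combine}
F_x=\frac{\sum_{j\in A}G_{(v,x+j),(u,j)}/\eps_{(u,j)}}
{1+\sum_{j\in A}(1/\eps_{(u,j)}-1)} .
\end{equation}
In both cases $G_{v,u}=\sum_xF_x$. The vector obtained at the master is $\hat g$.

\begin{theorem}\label{thm:code}
If $T$ has $h$ leaves and each of its vertices in layer $l-1$ has at most $n_l$ children, this linear code has redundancy $h$, sends at most $h$ vectors per link, and has error exactly $\eps(T)$.
\end{theorem}
\begin{proof}
Each layer of $T$ has at most $h$ vertices, which bounds the number of vectors. Let $k$ begin with $v-u$. We claim that the coefficient of $g_k$ in $G_{v,u}$ is $1-\rho_v$, computed in $T_k$. This holds by definition in layer $L-1$. In higher layers, \eqref{eq:rec} and \eqref{eq:rho} give
\[
1-\rho_v=w_v\sum_{v'\in A_v}\frac{1-\rho_{v'}}{\eps_{v'}},
\]
which is the rule \eqref{eq:combine}. Lemma~\ref{lem:rho} at the root now gives the error.
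\end{proof}

\textbf{Example 1 (continued)}: For the shape $(2,1)$, the data form $n_1$ pieces. Piece $x$ is stored twice under edge node $x$ and once under edge node $x+1$. Each edge node sends two sums. If both estimates of a piece arrive, the master weights them by $10000/10099$ and $100/10099$. If only one arrives, it has weight one.

Let $\eps^*(h)$ be the minimum of $\eps(T)$ over shapes with $h$ leaves, with $\eps^*(0)=1$. The recursion \eqref{eq:rec} is monotone in the values of the children, so adding a sibling to a leaf cannot increase $\eps(T)$. Hence $\eps^*$ is nonincreasing. Its lower convex envelope is
\begin{equation}\label{eq:env}
\bar\eps(r)=\inf\Big\{\sum_h\theta_h\eps^*(h):\ \sum_h\theta_hh\le r\Big\},
\end{equation}
where $\theta$ ranges over finitely supported distributions on $\{0,1,\dots\}$.

\begin{theorem}\label{thm:limit}
Fix $L$, $p_1,\dots,p_L$ and $r>0$. Let all $n_l$ and all $B_l$ tend to infinity, with $B_l=o(\sqrt{n_{l+1}})$, and let $d$ vary arbitrarily. Then the infimum of $\Err$ over digital codes of redundancy at most $r$ tends to $\bar\eps(r)$. The same holds for linear codes.
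\end{theorem}
\begin{proof}
At most $rK/R$ sub-datasets have $h_k>R$. The first term of \eqref{eq:converse} is therefore at least
\[
\frac1K\sum_k\eps^*(h_k)-\frac rR\ge\bar\eps(r)-\frac rR .
\]
For fixed $R$ the second term tends to zero. Letting $R\to\infty$ proves the lower bound.

For the upper bound, take a nearly optimal $\theta$ in \eqref{eq:env}. We may assume that it is rational with denominator $q$, by rounding down $\theta_h$ for $h\ge1$ and moving the remainder to $h=0$. Divide $K=qW$ sub-datasets into $q$ groups of size $W$. Apply Theorem~\ref{thm:code} with a best $h$-leaf shape to $q\theta_h$ of the groups, leaving $q\theta_0$ groups unassigned. The redundancy is $\sum_h\theta_hh\le r$, the error is $\sum_h\theta_h\eps^*(h)$, and each link carries at most $qr$ vectors. This settles the linear case. Appendix~\ref{app:quant} shows that a bounded number of bits per coordinate makes the additional quantization error as small as desired.
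\end{proof}

\section{Error Analysis and Placement Optimization}\label{sec:opt}
In this section, we determine how fast the error falls with the redundancy. As a benchmark, suppose that edge nodes can forward everything. Placing $r\le n_1$ copies of each sub-dataset under different children of the master then gives the error
\begin{equation}\label{eq:forward}
\Big(1-\prod_{l}(1-p_l)\Big)^{r}.
\end{equation}
Under the bandwidth limit of Theorem~\ref{thm:limit}, the decay is much slower when $L\ge2$.

\subsection{Analysis of Product Placements}
In a product placement, all sub-datasets have the same shape, in which each vertex of layer $l-1$ has $r_l$ children. Thus $\prod_lr_l\le r$. The placement of \cite{tang} has $(r_1,r_2)=(s_e+1,s_w+1)$.

\begin{corollary}\label{cor:box}
In the regime of Theorem~\ref{thm:limit}, codes on product placements of redundancy at most $r$ satisfy
\[
\liminf\Err\ge r^{-1}e^{-\Lambda(r/L!)} .
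\]
For large $r$, some product placement attains the error $O(e^{-\Lambda(r/L!)})$.
\end{corollary}
\begin{proof}
Let $\eps^{(l)}$ be the common value of $\eps_v$ in layer $l$. By \eqref{eq:rec},
\[
\max\{p_l^{r_l},\ \eps^{(l)}/r_l\}\le\eps^{(l-1)}\le p_l^{r_l}+\eps^{(l)} .
\]
Hence $r^{-1}\max_lp_l^{r_l}\le\eps(T)\le\sum_lp_l^{r_l}$. Moreover,
\[
\min_l\beta_lr_l\le\Big(r\prod_l\beta_l\Big)^{1/L}=\Lambda(r/L!).
\]
Theorem~\ref{thm:converse} with $R=\lceil r\rceil$ gives the lower bound. For the upper bound, use Theorem~\ref{thm:code} and Appendix~\ref{app:quant} with $r_l=\lfloor\Lambda(r/L!)/\beta_l\rfloor$.
\end{proof}

\subsection{Optimization of the Shape}
A product placement makes every backup as accurate as the first choice. But the $s$-th backup in layer $l$ is needed only with probability $p_l^s$, so its error can be $p_l^{-s}$ times larger. This suggests the \textit{staircase shape} with parameter $E>0$. Its vertices in layer $l$ are the tuples $(s_1,\dots,s_l)$ of nonnegative integers with
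\[
\beta_1s_1+\cdots+\beta_ls_l<E .
\]
Its leaves fill a simplex, whose volume is $1/L!$ times that of the enclosing box.

\begin{theorem}\label{thm:exponent}
For fixed $L$ and $p_1,\dots,p_L$, as $r\to\infty$,
\begin{equation}
\ln\frac1{\bar\eps(r)}=\Lambda(r)+O(\ln r),
\end{equation}
and a staircase shape with at most $r$ leaves attains this estimate.
\end{theorem}
\begin{proof}
Let $V_l(E)$ count the nonnegative integer tuples $(s_{l+1},\dots,s_L)$ with $\sum_{i>l}\beta_is_i<E$. Then $V_L(E)=\mathbf 1\{E>0\}$ and
\begin{equation}\label{eq:V}
V_{l-1}(E)=\sum_{s\ge0}V_l(E-s\beta_l).
\end{equation}
Put $\beta=\sum_l\beta_l$. Attaching a unit cube to each tuple shows that, for $E>0$,
\begin{equation}\label{eq:vol}
\frac{E^L}{L!\prod_l\beta_l}\le V_0(E)\le\frac{(E+\beta)^L}{L!\prod_l\beta_l}.
\end{equation}

\textit{Upper bound on the error.} Consider a vertex $u$ of the staircase in layer $l-1$, with $a$ children. We have $w_u\le1$, and $w_u\le\eps_{u'}$ for each non-straggling child $u'$. Using the first such child gives
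\[
\eps_u\le p_l^{a}+\sum_{s=0}^{a-1}p_l^s\,\eps_{(u,s)} .
\]
Expand this inequality from the root. Each non-leaf vertex $u=(s_1,\dots,s_{l-1})$ contributes $\exp(-\sum_{i<l}\beta_is_i-\beta_la)$. This is at most $e^{-E}$, because $(u,a)$ is not a vertex. There are at most $LV_0(E)$ non-leaf vertices. For large $h$, take $E=\Lambda(h)-\beta$. Then $V_0(E)\le h$, and
\begin{equation}\label{eq:up}
\eps^*(h)\le Lh\,e^{\beta-\Lambda(h)} .
\end{equation}

\textit{Lower bound on the error.} Fix any shape with $h$ leaves. We claim that, for every $E$, a vertex $v$ of layer $l$ whose subtree has fewer than $V_l(E)$ leaves satisfies
\[
\eps_v\ge e^{-E}h^{-(L-l)} .
\]
The claim is vacuous for $l=L$. Let $v$ lie in layer $l-1$ and have fewer than $V_{l-1}(E)$ leaves. List the leaf counts of its children as $m_0\ge m_1\ge\cdots$, padded with zeros. By \eqref{eq:V}, some $s$ has $m_s<V_l(E-s\beta_l)$. In particular, $E>s\beta_l$.

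By induction, each child $v'$ other than the first $s$ has $\eps_{v'}\ge\eta$, where $\eta=e^{-(E-s\beta_l)}h^{-(L-l)}\le1$. With probability at least $e^{-s\beta_l}$, none of the first $s$ children belongs to $A_v$. There are at most $h$ children, so on this event
\[
w_v\ge\frac1{1+h(1/\eta-1)}\ge\frac\eta h .
\]
This proves the claim. By \eqref{eq:vol}, it applies to the root with $E=\Lambda(h)+1$, and so
\begin{equation}\label{eq:low}
\eps^*(h)\ge h^{-L}e^{-1-\Lambda(h)} .
\end{equation}

Finally, a distribution of mean at most $r$ gives mass at least $1/(\lceil r\rceil+1)$ to $\{0,\dots,\lceil r\rceil\}$. Therefore
\[
\frac{\eps^*(\lceil r\rceil)}{\lceil r\rceil+1}\le\bar\eps(r)\le\eps^*(\lfloor r\rfloor),
\]
and \eqref{eq:up} and \eqref{eq:low} complete the proof.
\end{proof}

In the large-system limit of Theorem~\ref{thm:limit}, the redundancy needed for error $\delta\to0$ is thus
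\begin{equation}
(1+o(1))\,\frac{1}{L!}\prod_{l=1}^{L}\frac{\ln(1/\delta)}{\ln(1/p_l)} .
\end{equation}
By Corollary~\ref{cor:box}, product placements need $L!$ times this amount.

\subsection{One Vector per Link}
The code of Section~\ref{sec:code} sends several vectors per link. The next result shows that the gain over product placements does not depend on this.

\begin{theorem}\label{thm:single}
Fix $L$ and $p_1,\dots,p_L$. For large $r$, and fan-outs sufficiently large in terms of $r$, there is a code of redundancy at most $r$ in which every node sends at most one vector, a sum of partial gradients, and
\[
\ln(1/\Err)\ge\Lambda(r)-O\big(\sqrt{\Lambda(r)}\,\ln r\big).
\]
\end{theorem}
\begin{proof}
Let $J=\lfloor\sqrt{\Lambda(r)}\rfloor$, $\alpha=\Lambda(r)/(J+L+1)-\max_l\beta_l$ and $a_l=\lceil\alpha/\beta_l\rceil$. For large $r$ we have $\alpha>0$. For $j\in[J]$, define
\[
H_L(j)=1,\qquad H_{l-1}(j)=a_l\sum_{i=1}^{j}H_l(i).
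\]
All these numbers are at most
\[
H:=H_0(J)=\binom{J+L-1}{L}\prod_la_l<r .
\]

\textit{Placement.} Each active node receives a \textit{grade} in $[J]$ and a set of sub-datasets. The master has grade $J$ and the whole dataset. A node in layer $l-1$ with grade $j$ and set $S$ forms $b=\lfloor n_l/H_{l-1}(j)\rfloor$ disjoint teams of $H_{l-1}(j)$ children. It divides $S$ into $b$ equal pieces, one per team. For each $i\in[j]$, it cuts the piece into $H_l(i)$ equal parts and gives each part to $a_l$ team members, which receive grade $i$. This uses every team member once. We choose $K$ so that all divisions are exact.

Call $|S|H_{l-1}(j)$ the weight of this node. Each active child has weight $|S|/b$, which is at most the weight of its parent divided by $n_l-H$. The master has weight $KH$, and the weight of a worker is its load. The redundancy is therefore at most $H\prod_ln_l/(n_l-H)$, which is below $r$ for large fan-outs.

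\textit{Decoding.} A worker sends the sum of its partial gradients. Grade $i$ is \textit{complete} for a piece if each of its $H_l(i)$ parts has a non-straggling child of grade $i$. For each piece, a node selects the highest complete grade, and for each part of that grade it takes the message of the first non-straggling child. It skips a piece with no complete grade. Its output is the sum of the selected messages. All coefficients are $0$ or $1$, so $\Err$ is the average probability that a sub-dataset is omitted.

\textit{Error.} The grades of a piece are incomplete independently, each with probability at most $\gamma=He^{-\alpha}$. The selection is independent of the states below the children. Let $e_l(j)$ be the largest probability that a node of layer $l$ and grade $j$ omits a given member of its set. Then $e_L(j)=0$ and
\[
e_{l-1}(j)\le\gamma^j+\sum_{i=1}^{j}\gamma^{j-i}e_l(i).
\]
Induction gives $e_l(j)\le(J+1)^{L-l}\gamma^j$. Hence
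\[
\ln(1/\Err)\ge J\alpha-J\ln r-L\ln(J+1),
\]
and $J\alpha=\Lambda(r)-O(\sqrt{\Lambda(r)})$.
\end{proof}

Theorem~\ref{thm:converse} applies to linear codes with $B_l=1$. Thus $\Lambda(r)$ is also their optimal exponent to leading order, when the fan-outs tend to infinity before $r$ does.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:num} evaluates \eqref{eq:two} and \eqref{eq:forward} for $L=2$ and $p_1=p_2=0.01$. The entries are rounded values of these formulas, not simulations. The staircases are $(2,1)$, $(3,2,1)$ and $(4,3,2,1)$. The best product shapes with at most $r$ leaves are $(1,1,1)$, $(2,2,2)$ and $(3,3,3)$.

\begin{table}[t]
\caption{Error for Two Layers and $p_1=p_2=0.01$.}
\label{tab:num}
\centering
\begin{tabular}{c|ccc}
\hline
$r$ & Best product & Staircase & Full forwarding\\
\hline
3 & $3.41\times10^{-3}$ & $2.97\times10^{-4}$ & $7.88\times10^{-6}$\\
6 & $3.48\times10^{-5}$ & $3.95\times10^{-6}$ & $6.21\times10^{-11}$\\
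10 & $1.34\times10^{-6}$ & $4.93\times10^{-8}$ & $9.74\times10^{-18}$\\
\hline
\end{tabular}
\end{table}

By Theorem~\ref{thm:code}, the first two error columns are attained exactly once $n_1,n_2\ge4$. The matching converse is a large-system statement: the last term of \eqref{eq:converse} is small only for much larger fan-outs.

\section{Related Works}\label{sec:related}
Tandon et al.\ \cite{tandon} introduced gradient coding, together with the cyclic and fractional repetition placements that our constructions extend. Raviv et al.\ \cite{raviv} and Charles et al.\ \cite{charles} studied approximate recovery. For a single layer with random stragglers, Wang et al.\ \cite{wang} showed that the load needed for error $\delta$ has order $\ln(1/\delta)/\ln(1/p)$. Glasgow and Wootters \cite{glasgow} contrasted the exponential decay under optimal decoding with the much slower decay under fixed decoding coefficients. Both effects appear in \eqref{eq:rec}: a node adapts to the states of its children, but can only average over the losses below them. Song and Choi \cite{song} combined approximate codes with quantization for heterogeneous workers. These works have no aggregating layer.

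For hierarchies, Reisizadeh et al.\ \cite{reisizadeh} found the optimal load on trees in which every non-root node computes. Tang et al.\ \cite{tang} treated edge nodes that only aggregate, and their model and placement are our starting point. Gholami et al.\ \cite{gholami} studied the trade-off with communication cost in that model, and Zhang et al.\ \cite{zhang} studied secure computation with heterogeneous assignments. These results concern exact recovery from bounded numbers of stragglers. Ramamoorthy et al.\ \cite{ramamoorthy} let the master of a single-layer system broadcast the global state before encoding. Our model excludes such feedback.

\begin{table}[t]
\caption{Related Works on Gradient Coding.}
\label{tab:related}
\centering
\begin{tabular}{cccc}
\hline
Ref. & Hierarchy & Stragglers & Recovery\\
\hline
\cite{tandon} & No & Worst case & Exact\\
\cite{charles,wang,glasgow,song} & No & Random & Approximate\\
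\cite{tang,reisizadeh,gholami,zhang} & Yes & Worst case & Exact\\
This work & Yes & Random & Approximate\\
\hline
\end{tabular}
\end{table}

Our proofs use ideas from other areas. Appendix~\ref{app:interaction} pools $t$ possible messages of each sender, which determine at least $t^2$ outputs. This device comes from lower bounds for simultaneous messages \cite{nisan,pudlak,babai}, and it is the source of the square root in our bandwidth condition. We combine it with a covariance estimate and with the variables \eqref{eq:rho} to obtain an exact mean squared error. The weights in \eqref{eq:combine} are the classical ones for independent Gaussian observations, as in the CEO problem \cite{ceo}. The sorting step in Theorem~\ref{thm:exponent} resembles the counting bound for universal trees \cite{universal}.

\section{Conclusion}\label{sec:conc}
We determined the limiting optimal error of hierarchical gradient coding without feedback, for independent stragglers, i.i.d.\ Gaussian gradients and fixed redundancy, when the bandwidth grows more slowly than the square root of the fan-out. In this regime nonlinear codes have no advantage over linear ones. The error exponent grows as the $L$-th root of the redundancy, and staircase placements asymptotically save a factor $L!$ over product placements. We have not determined the error for bandwidths between the square root of the fan-out and full forwarding. For exactly one vector per link, we have determined the leading term of the exponent, but not the exact limit at each fixed redundancy.

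\appendices
\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
Write $\E_g$ for expectation over the gradients with the states fixed. We may assume that $\hat g$ is the conditional mean of $g$ given the information of the master, since this minimizes the error. Then $\E_g\|\hat g\|^2\le Kd$ for every $\sigma$. Define
\[
c_k(\sigma)=\frac1d\,\E_g\langle\hat g,g_k\rangle .
\]
The random vectors $g_k/\sqrt d$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\Err\ge\frac1K\sum_k\E(1-c_k)^2 .
\end{equation}
Call a node \textit{connected} if neither it nor any of its ancestors straggles. If no connected worker holds $k$, then $\hat g$ does not depend on $g_k$, and $c_k(\sigma)=0$.

The next lemma is proved in Appendix~\ref{app:interaction}. It says that, on average over $k$, the coefficient $c_k$ is almost uncorrelated with products of fluctuations below two or more nodes of a layer.

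\begin{lemma}\label{lem:interaction}
Fix $l\in[L-1]$ and a set $P$ of sub-datasets with $h_k\le R$. For $k\in P$, let $I_k$ be a set of at least two nodes in layer $l$ of $T_k$, and let
\[
y_k(\sigma)=a_k(\sigma_{\le l})\prod_{v\in I_k}\phi_{v,k}(\sigma_v).
\]
Assume that $|a_k|\le1$, $|\phi_{v,k}|\le1$ and $\E\phi_{v,k}=0$, and that $\phi_{v,k}$ depends only on the proper descendants of $v$ in $T_k$. Then
\[
\Big|\sum_{k\in P}\E[y_kc_k]\Big|\le
2^R\Big(\frac{8RrB_l}{\sqrt{n_{l+1}}}\Big)^{1/4}K .
\]
\end{lemma}

Fix $k$ with $1\le h_k\le R$, and form the variables \eqref{eq:rho} in $T_k$. Let $\rho^{(k)}$ be the value of $\rho_v$ at the root. Since $(1-c)^2\ge2\rho(1-c)-\rho^2$ for all real $c$ and $\rho$, Lemma~\ref{lem:rho} gives
\begin{equation}\label{eq:dual}
\E(1-c_k)^2\ge\eps(T_k)-2\,\E[\rho^{(k)}c_k].
\end{equation}
It remains to bound the sum of the last terms.

Let $\mathcal C_l$ be the set of connected nodes in layer $l$ of $T_k$, so that $\mathcal C_0$ consists of the master. For $0\le l\le L-1$, put
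\[
Z_l=\prod_{j<l}\prod_{v\in\mathcal C_j}\frac{w_v}{\eps_v},\qquad
Y_l=Z_l\prod_{v\in\mathcal C_l}(1+\Delta_v).
\]
Both $Z_l$ and $\mathcal C_l$ depend only on $\sigma_{\le l}$. At one end, $\eps(T_k)Y_0=\rho^{(k)}$. At the other end, $Y_{L-1}\ne0$ forces $A_v=\emptyset$ for all $v\in\mathcal C_{L-1}$. In that case no connected worker holds $k$. Hence $Y_{L-1}c_k=0$ for every $\sigma$, and
\begin{equation}\label{eq:tele}
\E[\rho^{(k)}c_k]=-\eps(T_k)\sum_{l=1}^{L-1}\E[(Y_l-Y_{l-1})c_k].
\end{equation}
For $1\le l\le L-1$, \eqref{eq:rho} gives
\[
Y_{l-1}=Z_l\prod_{v\in\mathcal C_{l-1}}\Big(1+\sum_{v'\in A_v}\Delta_{v'}\Big).
\]
Expanding this product gives exactly those monomials of $\prod_{v\in\mathcal C_l}(1+\Delta_v)$ that contain no two siblings. Therefore
\begin{equation}\label{eq:diff}
Y_l-Y_{l-1}=\sum_{I}Z_l\,\mathbf 1\{I\subseteq\mathcal C_l\}\prod_{v\in I}\Delta_v,
\end{equation}
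where $I$ ranges over the subsets of layer $l$ of $T_k$ that contain two siblings. There are at most $2^R$ such subsets, and each has at least two elements.

We next normalize these terms. Let $h(v)$ be the number of leaves of $T_k$ below a non-leaf vertex $v$. Since $w_v=1$ when all children straggle, $\eps_v\ge p_*^{h(v)}$. The variable $\Delta_v$ depends on at most $Lh(v)$ states, so each of its values has probability at least $p_*^{Lh(v)}$. Together with $\E\Delta_v^2\le1/\eps_v$, this gives
\[
|\Delta_v|\le p_*^{-(L+1)h(v)/2}\le p_*^{-Lh(v)} .
\]
The numbers $h(v)$ sum to at most $R$ in each layer, so we also have $0\le Z_l\le p_*^{-LR}$. Take $\phi_{v,k}=p_*^{Lh(v)}\Delta_v$. Then each term of \eqref{eq:diff}, multiplied by $\eps(T_k)$, equals $p_*^{-2LR}$ times a function $y_k$ allowed in Lemma~\ref{lem:interaction}.

For each $k$ and $l$, number the subsets $I$ by distinct elements of $[2^R]$. Apply Lemma~\ref{lem:interaction} once for each layer and each number, with $P$ the set of $k$ for which that number is used. By \eqref{eq:tele},
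\begin{multline*}
\frac2K\Big|\sum_{k:\,1\le h_k\le R}\E[\rho^{(k)}c_k]\Big|\\
\le2(8R)^{1/4}\,4^Rp_*^{-2LR}\sum_{l=1}^{L-1}
\Big(\frac{rB_l}{\sqrt{n_{l+1}}}\Big)^{1/4}.
\end{multline*}
Since $2(8R)^{1/4}\le4^R$, the prefactor is at most $C^R$. A sub-dataset with $h_k=0$ has $c_k=0$ and contributes $1=\eps(\emptyset)$ to the sum in \eqref{eq:bessel}. Those with $h_k>R$ contribute nonnegative terms. Combining \eqref{eq:bessel} and \eqref{eq:dual} proves the theorem.

\section{Proof of Lemma \ref{lem:interaction}}\label{app:interaction}
It suffices to prove the bound with $\sigma_{\le l}$ fixed, so that the $a_k$ are constants. Put $n=n_{l+1}$ and $t=\lceil\sqrt n\rceil\le2\sqrt n$.

\textit{Step 1: a pool of states.} For each node $v$ of layer $l$, draw $2t$ independent copies $\sigma_v^{j,s}$ of $\sigma_v$, where $j\in[t]$ and $s\in\{+,-\}$. Call this collection the \textit{pool}. Independently, draw a \textit{selection} $\omega$, which consists of an independent uniform pair $(j_v,s_v)$ for each $v$. The selected copies and $\sigma_{\le l}$ form a state $\sigma^\omega$, which has the conditional law of $\sigma$ given $\sigma_{\le l}$. Define
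\begin{align*}
\psi_{v,k}^{j}&=\phi_{v,k}(\sigma_v^{j,+})-\phi_{v,k}(\sigma_v^{j,-}),\\
\tilde y_k&=a_k\prod_{v\in I_k}s_v\psi_{v,k}^{j_v}.
\end{align*}
The factor $s_v\psi_{v,k}^{j_v}$ is the value of $\phi_{v,k}$ at the selected copy minus its value at the partner of that copy. Given $\omega$ and $\sigma^\omega$, the values at the partners are independent and have mean zero. Hence the conditional mean of $\tilde y_k$ is $y_k(\sigma^\omega)$, and
\begin{equation}\label{eq:sym}
\E[y_kc_k]=\E[\tilde y_k\,c_k(\sigma^\omega)].
\end{equation}

\textit{Step 2: the information in the pool.} Fix the pool. Let $M$ consist of the $2tN_l$ messages that the nodes of layer $l$ would send in their pooled states, all computed from the same gradients. This is well defined because the message of $v$ depends only on $\sigma_v$ and the gradients. For every selection $\omega$, the estimate $\hat g$ in state $\sigma^\omega$ is a function of $M$.

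Put $\bar g_k=\E_g[g_k\mid M]$, and define the matrix
\[
Q_{kk'}=\frac1d\,\E_g\langle\bar g_k,\bar g_{k'}\rangle,\qquad k,k'\in P .
\]
Conditional expectation is a contraction, so $0\preceq Q\preceq I$. We claim that
\begin{equation}\label{eq:Q}
\|Q\|_F^2\le\tr Q\le4tN_lB_l\ln2 .
\end{equation}
The first inequality holds because the eigenvalues of $Q$ lie in $[0,1]$. For a linear code, $(\bar g_1,\dots,\bar g_K)$ is an orthogonal projection of the gradients of rank at most $2tN_lB_ld$, so $\tr Q\le2tN_lB_l$.

For a digital code, let $X\in\mathbb R^{Kd}$ collect all gradients. Consider a value $m$ of $M$ with probability $\pi>0$, and let $\mu=\E_g[X\mid M=m]$. Jensen's inequality gives
\[
e^{\|\mu\|^2}\le\E_g\big[e^{\langle\mu,X\rangle}\mid M=m\big]\le e^{\|\mu\|^2/2}/\pi,
\]
so $\|\mu\|^2\le2\ln(1/\pi)$. Averaging over $m$ bounds $d\tr Q$ by twice the entropy of $M$ in nats. This entropy is at most $2tN_lB_ld\ln2$, which proves \eqref{eq:Q}.

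Since $\hat g$ is a function of $M$ and $\E_g\|\hat g\|^2\le Kd$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Big|\sum_{k\in P}\tilde y_kc_k(\sigma^\omega)\Big|
&=\frac1d\Big|\E_g\Big\langle\hat g,\sum_{k\in P}\tilde y_k\bar g_k\Big\rangle\Big|\\
&\le\big(K\,\tilde y^\top Q\tilde y\big)^{1/2}.
\end{align*}
Let $\Sigma=\E_\omega[\tilde y\tilde y^\top]$, with the pool still fixed. The matrix $Q$ does not depend on $\omega$, so
\[
\E_\omega[\tilde y^\top Q\tilde y]=\tr(Q\Sigma)\le\|Q\|_F\|\Sigma\|_F .
\]
Now average over the pool. By \eqref{eq:sym}, \eqref{eq:Q} and Jensen's inequality,
\begin{equation}\label{eq:four}
\Big|\sum_{k\in P}\E[y_kc_k]\Big|^4\le K^2\cdot4tN_lB_l\cdot\E\|\Sigma\|_F^2 .
\end{equation}

\textit{Step 3: the covariance of the test functions.} If $I_k\ne I_{k'}$, averaging over the sign of a node in their symmetric difference gives $\Sigma_{kk'}=0$. If $I_k=I_{k'}$, then
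\[
\Sigma_{kk'}=a_ka_{k'}\prod_{v\in I_k}\Gamma_v,\qquad
\Gamma_v=\frac1t\sum_{j=1}^{t}\psi_{v,k}^j\psi_{v,k'}^j .
\]
The variables $\Gamma_v$ are independent. Each $\psi$ satisfies $|\psi|\le2$ and $\E\psi^2\le2$. Thus each summand of $\Gamma_v$ has second moment at most $8$, and $\E\Gamma_v^2\le8$.

Call $k$ and $k'$ \textit{adjacent} if some node of layer $l+1$ holds both. Each $k\in P$ is held by at most $R$ nodes of that layer, so it is adjacent to at most $RrK/(N_ln)$ sub-datasets, including itself. For adjacent pairs we use $\E\Sigma_{kk'}^2\le8^R$.

If $k$ and $k'$ are not adjacent, then $\phi_{v,k}$ and $\phi_{v,k'}$ depend on disjoint sets of nodes. The summands of $\Gamma_v$ are then independent with mean zero, and $\E\Gamma_v^2\le8/t$. Because $|I_k|\ge2$, we obtain $\E\Sigma_{kk'}^2\le8^R/t^2$. At most $rK/N_l$ sub-datasets $k'$ have $I_{k'}=I_k$, since one node of layer $l$ holds all of them. Altogether,
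\[
\E\|\Sigma\|_F^2\le8^R\,\frac{rK^2}{N_l}\Big(\frac Rn+\frac1{t^2}\Big)
\le\frac{2\cdot8^RRrK^2}{N_ln}.
\]
Substituting this into \eqref{eq:four} and using $t\le2\sqrt n$ gives
\[
\Big|\sum_{k\in P}\E[y_kc_k]\Big|^4\le2\cdot8^R\cdot\frac{8RrB_l}{\sqrt n}\,K^4 .
\]
Since $2\cdot8^R\le16^R$, the lemma follows.

\section{Quantization in the Proof of Theorem \ref{thm:limit}}\label{app:quant}
The proof of Theorem~\ref{thm:limit} uses a fixed number of groups, so it suffices to quantize the code for one shape $T$ with $h$ leaves. For an integer $b\ge1$, let $q_b$ clip a real number to $[-b,b]$ and round it toward zero to a multiple of $1/b$. This function is odd and takes $2b^2+1$ values. For all real $z$ and $z'$,
\begin{equation}\label{eq:quant}
|q_b(z')-z|\le1/b+|z'-z|+\max\{|z|-b,0\}.
\end{equation}

Let $S$ be the set of sub-datasets whose sum $G_{v,u}$ estimates. An edge node computes as before, using the messages that it actually receives. It then applies $x\mapsto\sqrt{|S|}\,q_b(x/\sqrt{|S|})$ to each coordinate. This requires at most $h\log_2(2b^2+1)$ bits per coordinate.

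Fix $\sigma$ and one coordinate. We claim that in layer $l$ the quantized value differs from the exact one by an odd function of $(g_k)_{k\in S}$ with root mean square at most $\delta_l\sqrt{|S|}$. Here $\delta_l\to0$ as $b\to\infty$, uniformly in $\sigma$ and the fan-outs.

For workers, take $\delta_L=0$. Consider a node in layer $l-1$. The rule \eqref{eq:combine} has at most $h$ weights, each at most one. The errors of different pieces are independent because the pieces are disjoint, and they have mean zero because they are odd. Before this node quantizes, its error therefore has root mean square at most $h\delta_l\sqrt{|S|}$.

The exact value divided by $\sqrt{|S|}$ is a centered Gaussian variable. Its variance is bounded in terms of $T$ and the $p_l$, because the coefficients $1-\rho_v$ are so bounded. By \eqref{eq:quant}, we can take $\delta_{l-1}=h\delta_l+o(1)$ as $b\to\infty$. Oddness is preserved, which proves the claim. At the master, the triangle inequality gives $\sqrt{\Err}\le\sqrt{\eps(T)}+\delta_0$.

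\end{document}
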